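\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\leftm}{\{\!\!\{}
\newcommand{\rightm}{\}\!\!\}}
\newcommand{\defin}[1]{\textbf{\emph{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Iso}{\mathsf{Iso}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hW}{\widehat W}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}}

\title{Order $(\frac12-\delta)d$ suffices for the WL test\\ to identify every point cloud in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

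\begin{document}
\maketitle

\begin{abstract}
Let $k_d$ be the least order at which the geometric Weisfeiler--Lehman (WL) test identifies every finite subset of $\R^d$ up to isometry. Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o proved that $k_d\le d-1$ and conjectured that $k_d=d+O(1)$. We show that $k_d\le(\frac12-\delta)d$ for an absolute constant $\delta>0$ and all large $d$. No assumption is made on the number or position of the points, and the test is run until it stabilizes. The proof first individualizes a small fraction of $d$ points to reduce the problem to an orthogonal sum of low-dimensional subspaces. A dimension count then gives the constant $\frac12$. To go below it, we fix a random collection of these subspaces and use the structure of finite linear groups to show that the others become cheaper to reconstruct.
\end{abstract}

\section{Introduction}

{\bf Complete invariants of point clouds.}
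A point cloud is a finite subset of $\R^d$. An isometry invariant of clouds is \emph{complete} if it takes different values on any two non-isometric clouds. Completeness matters in geometric learning, where a model built on an incomplete invariant must give the same output on some geometrically different inputs. The general problem is to find out how simple a complete invariant can be.

\medskip
{\bf The geometric WL test.}
The test of order $k$, or $k$-WL, colors the $k$-tuples of a cloud by their distance matrices and then repeatedly refines these colors. It stores $n^k$ colors for a cloud of $n$ points, so the order governs its cost. We write $k_d$ for the least order at which it is complete in $\R^d$.

Pozdnyakov and Ceriotti \cite{PC} showed that $k_3>1$. Hordan, Amir, Gortler and Dym \cite{HAGD} obtained complete tests in $\R^3$ from variants of $3$-WL and $2$-WL. The closest work to ours is that of Delle Rose, Kozachinskiy, Rojas, Petrache and Barcel\'o \cite{DKRPB}. Their main theorem is that $(d-1)$-WL is complete in $\R^d$ after three iterations, and $k_d\le d-1$ is the best published general bound that we know of. They also report that $k_d=\Omega(d)$, and conjecture that $k_d=d+O(1)$.

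\medskip
{\bf Our contribution.}
We prove that $k_d\le(\frac12-\delta)d$ for an absolute constant $\delta>0$ and all large $d$. In particular the conjecture is false, and even $\limsup k_d/d<\frac12$. The proof has two parts. Both work by \emph{pinning} (individualizing) points, which costs one unit of order per point.
\begin{itemize}
\item For any $\varepsilon>0$, pinning $\varepsilon d$ points reduces an arbitrary cloud to an orthogonal sum of subspaces of dimension at most $d^{0.91}$, each of them recognized by the test. Whatever cannot be split in this way consists of many interchangeable pieces, like the vertices of a regular simplex, and only a few of those have to be reconstructed.
\item Such a sum can be reconstructed with $(\frac12-\delta_0)d+o(d)$ pins, for an absolute $\delta_0>0$. A point that links two subspaces fixes two dimensions when pinned, which gives the constant $\frac12$. Since a pin need not fix more than that, we do not try to fix all dimensions. We fix most of the subspaces, chosen at random. The constraints among the others can then be made abelian at small cost, and we solve them separately for each prime, paying one pin for every four dimensions.
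\end{itemize}

The improvement concerns the order only. In contrast with \cite{DKRPB}, we run the test until it stabilizes, and we obtain nothing new in low dimensions. The constant $\delta$ is small and we do not compute it. One lemma (Lemma~\ref{l.length}) depends on the classification of finite simple groups.

\medskip
{\bf Further related results.}
Recent work gives a complete message-passing architecture in $\R^3$ \cite{DADM}, degree bounds for separating polynomials \cite{HDPD}, and an application of three-dimensional reconstruction to planar graphs \cite{GMRV}. The analogous question of the best linear bound for $n$-vertex graphs is studied in \cite{PVV,KN,SS}.

Several of our tools have predecessors. Kiefer and Neuen \cite{KN} analyze individualization by a potential function and treat twins separately. Combining groups that act on small invariant subspaces goes back to Babai, Grigoryev and Mount \cite{BGM}. Closest pairs are a standard tool in congruence testing \cite{BK,KR}. The analysis of atoms in Section~\ref{sec:general} is modeled on the theory of strongly minimal sets and coordinatization \cite{CHL}. The random choice in Section~\ref{sec:small} is analyzed as in the sampling lemma of G\"artner and Welzl \cite{GW}.

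\section{Formal Statement of the Main Result}

Let $S\subseteq\R^d$ be finite and let $k\ge2$. Double braces denote multisets.

{\bf Initial coloring.} For $\bx\in S^k$, the color $\chi^{(0)}_{k,S}(\bx)$ is the matrix $(\|x_i-x_j\|)_{i,j}$.

{\bf Iterative coloring.} Write $\bx[y/i]$ for $\bx$ with $y$ in position $i$, and set
\[
\chi^{(t+1)}_{k,S}(\bx)=\Big(\chi^{(t)}_{k,S}(\bx),\ \leftm\big(\chi^{(t)}_{k,S}(\bx[y/1]),\dots,\chi^{(t)}_{k,S}(\bx[y/k])\big)\mid y\in S\rightm\Big).
\]
Let $\mathcal M^{(t)}_k(S)=\leftm\chi^{(t)}_{k,S}(\bx)\mid\bx\in S^k\rightm$.

\begin{Theorem}[Main Theorem]\label{main}
There are absolute constants $\delta>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $k\ge(\frac12-\delta)d$. If finite sets $S,T\subseteq\R^d$ satisfy $\mathcal M^{(t)}_k(S)=\mathcal M^{(t)}_k(T)$ for all $t$, then $S$ and $T$ are isometric.
\end{Theorem}

{\bf Organization of the paper.}
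Section~\ref{sec:types} translates the test into linear algebra. Section~\ref{sec:small} treats sums of low-dimensional subspaces, and this is where $\delta$ comes from. Section~\ref{sec:general} reduces the general case to that one. Section~\ref{sec:open} lists open problems.

\section{The WL test recognizes vectors and subspaces}\label{sec:types}

Fix $S$ and $T$ as in Theorem~\ref{main}. We keep them in separate copies of $\R^d$, move both barycenters to the origin, and take the linear span of each cloud as its ambient space. All entries of a tuple come from the same cloud. We write $P_L$ for the orthogonal projection onto $L$, and $L_1\ominus L$ for the orthogonal complement of $L$ in $L_1$.

\begin{Definition}
A \defin{type system of order $k$} is an equivalence relation $\equiv$ on the tuples of at most $k$ points of $S$ or of $T$. Its classes are called \defin{types}. We require that the empty tuples of $S$ and $T$ are equivalent, and that whenever $\bx\equiv\by$:
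\begin{enumerate}[(T1)]
\item $\bx$ and $\by$ have the same length and the same Gram matrix;
\item they stay equivalent after the same permutation, repetition or deletion of entries;
\item if their length is less than $k$, there is a bijection $f$ from the cloud of $\bx$ to the cloud of $\by$ such that $(\bx,z)\equiv(\by,f(z))$ for all $z$.
\end{enumerate}
\end{Definition}

Our hypothesis provides such a system. Consider first-order logic with counting quantifiers, $k+1$ variables, and a binary relation for each distance. Two $k$-tuples receive the same color in every iteration exactly when they satisfy the same formulas \cite[Section 5]{CFI}. Hence $S$ and $T$ satisfy the same sentences. Call two tuples equivalent if they satisfy the same formulas. Each of the finitely many classes is defined by one formula, which gives (T2) and (T3). Property (T1) follows from the Barycenter Lemma of \cite{DKRPB}, that is, from the identity
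\[
|S|\cdot\|x\|^2=\sum_{y\in S}\|x-y\|^2-\frac1{2|S|}\sum_{y,z\in S}\|y-z\|^2.
\]

To \defin{pin} a tuple $\bp$ of $S$, choose $\bp'\equiv\bp$ in $T$, and compare tuples after prefixing those of $S$ by $\bp$ and those of $T$ by $\bp'$. This gives a finer type system, of order $k-|\bp|$. Throughout, $d$ is large, every system has order $\Omega(d)$, and the auxiliary tuples used inside a system have length $o(d)$. So the length restriction in (T3) never interferes.

\begin{Definition}
Let $\bz$ be a tuple of points. A vector or an operator is \defin{$\bz$-definable} if it has the form
\[
\sum_x f(\bz,x)\,x\qquad\text{or}\qquad\sum_{x,y}g(\bz,x,y)\,xy^\top,
\]
where the sums run over the cloud of $\bz$ and the real coefficients depend only on the types of their arguments. If $\bz'\equiv\bz$, its \defin{transport} along $\bz'$ is the same expression with $\bz'$ in place of $\bz$. A subspace $L$ is $\bz$-definable if $P_L$ is. A \defin{$\bz$-block} is a minimal nonzero $\bz$-definable subspace.
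\end{Definition}

When $\bz$ is empty we say \emph{definable} and \emph{block}, and we denote the transport from $S$ to $T$ by a prime.

\begin{Lemma}[The Transport Lemma]\label{l.transport}\leavevmode
\begin{enumerate}[(a)]
\item The $\bz$-definable vectors form a linear space containing the entries of $\bz$. The $\bz$-definable operators form an algebra acting on this space. It is closed under transposition, and contains the identity and $vv^\top$ for every $\bz$-definable $v$. Transport is well defined and preserves these operations, inner products and traces. It is unchanged when $\bz,\bz'$ are extended to longer equivalent tuples.
\item Ranges of $\bz$-definable operators, and eigenspaces of symmetric ones, are $\bz$-definable. Hence so are sums, orthogonal complements and intersections of $\bz$-definable subspaces, and their images under $\bz$-definable operators. Transport preserves these constructions and dimension.
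\end{enumerate}
\end{Lemma}
\begin{proof}
By (T2) and (T3), if a function of types is summed over some of its arguments, the result depends only on the type of the remaining arguments. By (T1), inner products and equality of points are functions of types. Expanding products, inner products and traces now gives the algebraic claims. Transport is well defined because it preserves $\langle v,v\rangle$ and $\operatorname{tr}(AA^\top)$.

A symmetric $\bz$-definable operator and its transport have equal traces of all powers, so they have the same nonzero eigenvalues. The projections onto the corresponding eigenspaces are therefore given by the same polynomials without constant term. Apply this to $\sum_x xx^\top$ to obtain the identity, and to $AA^\top$ to obtain the range of $A$.
\end{proof}

Thus every $\bz$-definable subspace is an orthogonal sum of $\bz$-blocks, and a symmetric definable operator with range in a block $V$ is a multiple of $P_V$. In particular, if $v_1,\dots,v_N$ are unit vectors of a block $V$ and $\sum_i v_iv_i^\top$ is definable, then
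\begin{equation}\label{eq:tight}
\frac1N\sum_i\|P_Lv_i\|^2=\frac{\dim L}{\dim V}\qquad\text{for every subspace }L\subseteq V.
\end{equation}

We also need types of vectors that are not points of the cloud.

\begin{Definition}
A \defin{name} of a tuple of vectors $e$ is a tuple of points $\bz$ such that all entries of $e$ are $\bz$-definable. We write $e\equiv e'$ if, for some name $\bz$ of $e$, the transport of $e$ along some $\bz'\equiv\bz$ is $e'$. A tuple $f'$ is a \defin{conjugate of $f$ over $e$} if it lies in the same ambient space and $(e,f')\equiv(e,f)$. Two subspaces are conjugate over $e$ if they have bases that are. We omit ``over $e$'' when $e$ is empty.
\end{Definition}

All vectors of a $\bz$-definable subspace $L$ have a common name: append to $\bz$ any $\dim L$ points whose projections span $L$.

\begin{Lemma}[The Naming Lemma]\label{l.name}
On tuples that have names, $\equiv$ is an equivalence relation extending the given one. Suppose $e\equiv e'$.
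\begin{enumerate}[(a)]
\item The tuples $e,e'$ have the same Gram matrix, and stay equivalent when their entries are replaced by the same linear combinations. If an entry of $e$ is a point of the cloud, so is the corresponding entry of $e'$.
\item For every named $f$ there is $f'$ with $(e,f)\equiv(e',f')$.
\item The span of the entries of all conjugates of $f$ over $e$ is $\bz$-definable for every name $\bz$ of $e$. Its dimension depends only on the class of $(e,f)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $\bz\equiv\bz'$ witness $e\equiv e'$. For any $\bw$, property (T3) gives $\bw'$ with $(\bz,\bw)\equiv(\bz',\bw')$. If $\bw$ is another name of $e$, then $\bw'$ also transports $e$ to $e'$. So every name can serve as a witness, which gives the first assertion and (a). Taking for $\bw$ a name of $f$ gives (b).

For (c), fix a name $\bw$ of $f$. Every conjugate of $f$ over $e$ is the transport of $f$ along some $\bw'\equiv\bw$. Whether a given $\bw'$ yields such a conjugate depends only on the type of $(\bz,\bw')$ and the class of $(e,f)$. Sum $vv^\top$ over these $\bw'$ and over the entries $v$ of the transported tuples. The result is a $\bz$-definable operator whose range is the span in question, and Lemma~\ref{l.transport} applies.
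\end{proof}

Finally, let $L$ be a definable subspace for $S$, of dimension $o(d)$, and let $c$ be a basis of $L$. Define the following sets of linear maps:
\[
\Iso(L)=\{\varphi\colon L\to L'\mid\varphi c\equiv c\},\qquad\Gamma(L)=\{g\colon L\to L\mid gc\equiv c\}.
\]
By Lemmas~\ref{l.transport} and~\ref{l.name}, they are finite nonempty sets of isometries that do not depend on $c$. Consequently $\Gamma(L)$ is a group, and $\Iso(L)=\varphi\,\Gamma(L)$ for any $\varphi\in\Iso(L)$. The same lemmas give the following properties, and their analogues for $\Gamma(L)$ with $S$ in place of $T$.
\begin{itemize}
\item[(L1)] Each $\varphi\in\Iso(L)$ agrees with transport on definable vectors and definable subspaces of $L$.
\item[(L2)] For definable $L_1\subseteq L$, restriction maps $\Iso(L)$ onto $\Iso(L_1)$.
\item[(L3)] If $f+v\in S$, where $f$ is definable and $v\in L$, then $f'+\varphi v\in T$ for all $\varphi\in\Iso(L)$.
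\end{itemize}
Pinning can only shrink these sets. A superscript, as in $\Iso^\sigma$, indicates the type system.

\section{Order below $d/2$ suffices for sums of small subspaces}\label{sec:small}

\begin{Definition}
A \defin{fine sum} is an orthogonal sum $R=R_1\oplus\dots\oplus R_s$ of definable subspaces for $S$, each of dimension at most $d^{0.91}$. A \defin{reconstruction} of $R$ is a linear isometry $R\to R'$ that maps each $R_i$ onto $R_i'$, each definable vector of $R$ to its transport, and $S\cap R$ into $T$.
\end{Definition}

\begin{Proposition}[The Reconstruction Lemma]\label{p.rec}
There is an absolute constant $\delta_0\in(0,\frac16)$ such that, for each fixed $\varepsilon>0$ and all large $d$, every fine sum in a type system of order at least $(\frac12-\delta_0+\varepsilon)d$ has a reconstruction.
\end{Proposition}

\subsection{Two lemmas on finite groups}

Let $\len(G)$ be the largest length of a strictly decreasing chain of subgroups of a finite group $G$. Clearly $\len(G)\le\log_2|G|$. We have $\len(G)=\len(N)+\len(G/N)$ for normal $N$, and $\len(\mathrm{Sym}(s))\le3s/2$ \cite{CST}. The next lemma is a variant of Jordan's theorem. Its proof follows the standard route, as in \cite{Collins,Robinson}.

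\begin{Lemma}[The Length Lemma]\label{l.length}
There is an absolute constant $C_0$ such that every finite $G\le\mathrm{GL}_n(\mathbb C)$ has an abelian normal subgroup $A$ with $\len(G/A)\le C_0n$.
\end{Lemma}
\begin{proof}
Write $\mathbb C^n$ as a direct sum of nonzero subspaces permuted by $G$, with as many summands as possible. The stabilizer of each summand induces a primitive irreducible group on it. Let $A$ consist of the elements acting as a scalar on every summand. Then $\len(G/A)$ is at most $3n/2$ plus the sum of $\len(P/Z(P))$ over these primitive groups $P$. So it suffices to show that $\len(P/Z(P))=O(u)$ for primitive $P\le\mathrm{GL}_u(\mathbb C)$.

We use the known structure of such groups (see \cite{Collins}). The generalized Fitting subgroup of $P$ is a central product of $Z(P)$, extraspecial groups of orders $p^{1+2a_p}$ for distinct primes $p$, and quasisimple groups with simple quotients $Y_1,\dots,Y_t$. Its centralizer is $Z(P)$. Moreover $\prod_pp^{a_p}\prod_jn_j\le u$, where $n_j\ge2$ is the degree of a nontrivial irreducible projective representation of $Y_j$. The action of $P$ on this subgroup gives a normal series of $P/Z(P)$ whose factors embed in the groups $(\mathbb Z/p)^{2a_p}$, $\mathrm{GL}_{2a_p}(p)$, $\prod_j\mathrm{Aut}(Y_j)$ and $\mathrm{Sym}(t)$. Hence
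\[
\len(P/Z(P))\le O(\log^2u)+\sum_j\len(\mathrm{Aut}(Y_j)).
\]
Since $\sum_jn_j\le u$, it remains to check that $\len(\mathrm{Aut}(Y_j))=O(n_j)$. If $Y_j$ is alternating of degree $s\ge9$, then $n_j\ge s-2$ \cite[Section 5.3]{KL} and $\mathrm{Aut}(Y_j)=\mathrm{Sym}(s)$. If $Y_j$ is of Lie type of rank $r$ over $\mathbb F_q$, then $n_j\ge q^{cr}$ for an absolute $c>0$ \cite{LS}, so $\log|\mathrm{Aut}(Y_j)|=O(r^2\log q)=O(\log^2n_j)$. By the classification, only finitely many simple groups remain.
\end{proof}

Let $c(H)$ be the least integer such that, in every faithful action of $H$ on a finite set, some set of at most $c(H)$ points has a pointwise stabilizer that is abelian of odd order. A \emph{section} of a group is a quotient of a subgroup.

\begin{Lemma}[The Product Lemma]\label{l.product}
Put $C=3C_0+1$. If $H_1\times\dots\times H_s$ is a section of a finite subgroup of $\mathrm O(n)$, then $\sum_jc(H_j)\le Cn$.
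\end{Lemma}
\begin{proof}
Let $r(H)$ be the largest rank of an elementary abelian $2$-subgroup of $H$. We first show that
\begin{equation}\label{eq:cost}
c(H)\le2\,\len(H/B)+r(H)\qquad\text{for every abelian normal subgroup $B$ of $H$.}
\end{equation}
Let $H$ act faithfully, and suppose that $H_{xy}B=H$ for all points $x,y$. For $y\in Bx$ we get $H_x=H_{xy}B_x$, and $B_x$ fixes $y$ because $B$ is abelian. So $H_x$ fixes $Bx=Hx$ pointwise, and $H=BH_x$ induces an abelian group on every orbit. Then $H$ is abelian.

Therefore, while $H$ is non-abelian, we can fix two points so that $H_{xy}/(H_{xy}\cap B)$ is isomorphic to a proper subgroup of $H/B$. After at most $2\,\len(H/B)$ points the stabilizer is abelian. From then on, fixing a point moved by an involution decreases $r$. This proves \eqref{eq:cost}.

Now let $H=\prod_jH_j$. By Lemma~\ref{l.length}, it has an abelian normal subgroup $B$ with $\len(H/B)\le C_0n$. This $B$ is a section of a finite diagonalizable group, so $r(B)\le n$. Let $B_j$ be the projection of $B$ to $H_j$. Since $\prod_jH_j/B_j$ is a quotient of $H/B$, we have $\sum_j\len(H_j/B_j)\le C_0n$. Also $\sum_jr(H_j)\le r(H)\le n+C_0n$. Summing \eqref{eq:cost} over $j$ finishes the proof.
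\end{proof}

\subsection{Proof of the Reconstruction Lemma}

Set $\eta=1/(16C)$, $\gamma=\eta/12$ and $\delta_0=\eta/24$. We will use several pinned systems, each obtained from the given one by at most $(\frac12-\delta_0)d+o(d)$ pins.

\step{Step 1: points touch at most two blocks.}
Let $F$ be the space of definable vectors of $R$. It is the sum of the spaces $F\cap R_i$. Split $R\ominus F$ into orthogonal blocks, each inside one $R_i$. A point $x\in S\cap R$ \emph{touches} a block $V$ if its component $x_V=P_Vx$ is nonzero. While some point touches three blocks, pin it and recompute $F$ and the blocks. Each such pin increases $\dim F$ by at least three.

If this takes $t_0$ pins, then $m=\dim(R\ominus F)\le d-3t_0$. As $\delta_0<\frac16$, we can afford $(\frac12-\delta_0)m+o(d)$ further pins. From now on $F$ and the blocks are fixed, and $\Iso,\Gamma$ without superscript refer to the present system. Our map will be the transport on $F$, together with elements of $\Iso(L)$ for subspaces $L$ obtained by grouping the blocks. By (L1) and (L3), such a map is a reconstruction once it sends into $T$ every point that touches two different groups.

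\step{Step 2: forming clusters.}
Call a set of points a \emph{matching} if each of them touches two blocks and all their nonzero block components are linearly independent. Pinning a matching makes all these components definable. Divide the blocks into two sides, each of total dimension at most $m/2+d^{0.91}$. Take a maximal matching among the points touching both sides, and let $t$ be its size.

Suppose first that $t\le(\frac12-\gamma)m$. Pin the matching, obtaining a system $\sigma$. Treat the two sides separately, each time starting from $\sigma$. Extend the matching maximally by points touching two blocks of the side, pin the new points, and choose $\varphi_V\in\Iso(V)$ in the resulting system for each block $V$ of that side. The number of pins is at most
\[
t+\tfrac12\big(\tfrac m2-t\big)+o(d)\le\big(\tfrac12-\tfrac\gamma2\big)m+o(d)=\big(\tfrac12-\delta_0\big)m+o(d).
\]
Let $x$ touch $V$ and $V_1$. If they lie on the same side, use the system of that side, and otherwise use $\sigma$. By maximality, one of $x_V,x_{V_1}$ is definable in this system. Both $\varphi_V$ and $\varphi_{V_1}$ belong to its sets $\Iso$. So (L1) and (L3) show that $x$ is sent into $T$, and we are done.

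Suppose now that $t>(\frac12-\gamma)m$. We discard the matching and use only its size.

\begin{Lemma}[The Cluster Lemma]\label{l.cluster}
The blocks can be grouped into subspaces $X_i$ of dimension at most $d^{0.96}$, called \emph{clusters}, such that a basis of $X_i$ has a name of length $\kappa_i$ and $\sum_i\kappa_i\le(\frac12+\gamma)m+o(d)$.
\end{Lemma}
\begin{proof}
Form a bipartite graph on the blocks, where the weight of an edge is the number of points of the matching that touch its two ends. The total weight is $t$, and the weighted degree of $V$ is at most $\dim V$. While there is a cycle, alternately raise and lower the weights along it until an edge disappears. This keeps the weights integral and the degrees unchanged, and ends with a forest.

Root each tree, and repeatedly delete a lowest vertex whose remaining subtree has total dimension above $d^{0.96}$. There are at most $d^{0.04}$ deletions, so the weight lost is at most $d^{0.95}$. The clusters are the remaining components and the individual deleted blocks.

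Let $X$ be a cluster of total edge weight $w$. We claim that it has a matching of size $w$. Consider the points touching two blocks of $X$ on opposite sides. Their components on the first side define one linear matroid, and those on the second side define another. By Edmonds' matroid intersection theorem \cite{Edmonds}, it suffices to show that $r_1(Y_1)+r_2(Y_2)\ge w$ for every partition $Y_1\sqcup Y_2$ of these points, where $r_1,r_2$ are the rank functions.

For a block $V\subseteq X$ on side $s$, let $L_V$ be the span of $\{x_V\mid x\in Y_s\}$, and put $\alpha_V=\dim L_V/\dim V$. For an edge $VV_1$, take a point touching both ends, and let $Z$ be the set of points of $S$ of its type. By \eqref{eq:tight}, at most a fraction $\alpha_V$ of the points $x\in Z$ have $x_V\in L_V$, and likewise for $V_1$. Every point of $Z$ lies in $Y_1$ or $Y_2$, so $\alpha_V+\alpha_{V_1}\ge1$. Writing $w_{VV_1}$ for the edge weights, we get
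\[
r_1(Y_1)+r_2(Y_2)=\sum_V\alpha_V\dim V\ge\sum_{VV_1}w_{VV_1}(\alpha_V+\alpha_{V_1})\ge w.
\]
This proves the claim. The matching names $2w$ independent vectors of $X$, and $\dim X-2w$ more points complete them to a basis. So $X$ needs $\dim X-w$ points, and the sum over all clusters is at most $m-t+o(d)$.
\end{proof}

\step{Step 3: constraints between clusters.}
Let $\Gamma_i=\Gamma(X_i)$ and $x_i=P_{X_i}x$. For $i\ne j$, let $S_{ij}$ be the set of points touching both $X_i$ and $X_j$. Let $G_{ij}\le\Gamma_i\times\Gamma_j$ be the group of pairs that preserve $S_{ij}$, where the action on $F$ is trivial. It contains $\Gamma(X_i\oplus X_j)$ by (L3), so it projects onto both factors by (L2). Goursat's lemma gives a group $Q_{ij}$ and surjections $\pi_{ij}\colon\Gamma_i\to Q_{ij}$ and $\pi_{ji}\colon\Gamma_j\to Q_{ij}$ with
\[
G_{ij}=\{(g,h)\mid\pi_{ij}(g)=\pi_{ji}(h)\}.
\]
Let $M_{ij}$ and $M_{ji}$ be their kernels. Then $Q_{ij}$ permutes the orbits $M_{ij}x_i$ with $x\in S_{ij}$, and also the orbits $M_{ji}x_j$. We claim that
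\begin{equation}\label{eq:move}
\text{every $q\ne1$ in $Q_{ij}$ moves both $M_{ij}x_i$ and $M_{ji}x_j$ for some $x\in S_{ij}$.}
\end{equation}
Take $(g,h)\in G_{ij}$ with $\pi_{ij}(g)=q$. As $(g,1)\notin G_{ij}$, there is $x\in S_{ij}$ with $(g,1)x\notin S_{ij}$. But $S_{ij}$ contains $x$ and $(g,h)x$, and is invariant under $M_{ij}\times M_{ji}$. So $gx_i\notin M_{ij}x_i$ and $x_j\notin M_{ji}hx_j$, as claimed.

For a further pinned system $\sigma$, put $\Gamma_i^\sigma=\Gamma^\sigma(X_i)$ and
\[
Q^\sigma_{ij}=\pi_{ij}(\Gamma_i^\sigma)=\pi_{ji}(\Gamma_j^\sigma).
\]
The two images agree because $\Gamma^\sigma(X_i\oplus X_j)\le G_{ij}$ projects onto $\Gamma_i^\sigma$ and $\Gamma_j^\sigma$. If $x\in S_{ij}$ is pinned in $\sigma$, then $Q_{ij}^\sigma$ fixes $M_{ij}x_i$.

\step{Step 4: fixing a random set of clusters.}
Put each index into a set $\Theta$ independently with probability $1-\eta$. Define
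\[
N_i(\Theta)=\bigcap_{j\in\Theta\setminus\{i\}}M_{ij}\le\Gamma_i,\qquad H_{ij}=N_i(\Theta\setminus\{j\})/N_i(\Theta\cup\{j\})\quad(j\ne i).
\]
For fixed $i$, the groups $H_{ij}$ with $j\in\Theta\setminus\{i\}$ are normal subgroups of $\Gamma_i/N_i(\Theta)$. They generate their direct product, because $M_{ij}/N_i(\Theta)$ meets $H_{ij}$ trivially and contains all the others. By Lemma~\ref{l.product},
\[
\sum_{j\in\Theta\setminus\{i\}}c(H_{ij})\le C\dim X_i.
\]
The group $H_{ij}$ does not depend on whether $i$ or $j$ lies in $\Theta$. Taking expectations therefore gives $(1-\eta)\sum_{j\ne i}\mathbb E\,c(H_{ij})\le C\dim X_i$, and then
\[
\mathbb E\sum_{i<j,\ i,j\notin\Theta}c(H_{ij})\le\frac{\eta^2}{1-\eta}\,Cm\le\frac{\eta m}8.
\]
Together with Lemma~\ref{l.cluster}, this shows that some $\Theta$ satisfies
\begin{align}
\sum_{i\in\Theta}\kappa_i+\sum_{i<j,\ i,j\notin\Theta}c(H_{ij})+\frac14\sum_{i\notin\Theta}\dim X_i
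&\le\Big((1-\eta)\big(\tfrac12+\gamma\big)+\tfrac\eta8+\tfrac\eta4\Big)m+o(d)\notag\\
&\le\big(\tfrac12-\delta_0\big)m+o(d).\label{eq:budget}
\end{align}

Fix this $\Theta$, and pin a name of a basis of $X_j$ for every $j\in\Theta$. The groups of these clusters become trivial. So for $j\in\Theta$ the image of the group of $X_i$ in $Q_{ij}$ becomes trivial, and this group shrinks into $N_i(\Theta)$. For $i<j$ outside $\Theta$, its image in $Q_{ij}$ then lies in $\pi_{ij}(N_i(\Theta))\cong H_{ij}$. By \eqref{eq:move}, the latter acts faithfully on the orbits $M_{ij}x_i$. Pin at most $c(H_{ij})$ points of $S_{ij}$ whose orbits have an abelian pointwise stabilizer of odd order in it. In the resulting system $\sigma$, \emph{every $Q^\sigma_{ij}$ is abelian of odd order}. We have spent the first two terms of \eqref{eq:budget}.

\step{Step 5: one prime at a time.}
Let $p$ be an odd prime. We show that $\frac14\sum_{i\notin\Theta}\dim X_i$ further pins turn $\sigma$ into a system $\sigma_p$ in which every $Q_{ij}^{\sigma_p}$ has order prime to $p$.

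In the current system $\tau$, let $s_i$ be the codimension in $X_i$ of the fixed space of a Sylow $p$-subgroup of $\Gamma_i^\tau$. It is even, since nontrivial irreducible real representations of groups of odd order have even dimension. It cannot increase under pinning, since a Sylow subgroup of a subgroup lies in a Sylow subgroup of the whole group.

Suppose $Q_{ij}^\tau$ contains an element $q$ of order $p$. Then $i,j\notin\Theta$. As $Q_{ij}^\tau$ is abelian, $q$ lies in the image of every Sylow $p$-subgroup of $\Gamma_i^\tau$ or of $\Gamma_j^\tau$. Take $x$ as in \eqref{eq:move}. No Sylow $p$-subgroup of $\Gamma_i^\tau$ fixes $x_i$, and none of $\Gamma_j^\tau$ fixes $x_j$. Pinning $x$ therefore decreases both $s_i$ and $s_j$, each by at least two. This gives the claimed number of pins. Since we start again from $\sigma$ for each prime, every $\sigma_p$ is within the budget \eqref{eq:budget}.

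\step{Step 6: gluing.}
Fix $\varphi_i\in\Iso^\sigma(X_i)$ for all $i$. For $i<j$, property (L2) gives $a_{ij}\in\Gamma_i^\sigma$ with $\varphi_ia_{ij}\oplus\varphi_j\in\Iso^\sigma(X_i\oplus X_j)$. Together with the transport on $F$, this map sends $S_{ij}$ bijectively onto the corresponding subset of $T$, by (L3) applied to it and to its inverse. Put $b_{ij}=\pi_{ij}(a_{ij})$. For $g_i\in\Gamma_i^\sigma$ and $g_j\in\Gamma_j^\sigma$, it follows that $(\varphi_ig_i,\varphi_jg_j)$ sends $S_{ij}$ into $T$ exactly when $(a_{ij}^{-1}g_i,g_j)\in G_{ij}$, that is, when
\begin{equation}\label{eq:glue}
\pi_{ij}(g_i)\,\pi_{ji}(g_j)^{-1}=b_{ij}.
\end{equation}
The left-hand sides define a homomorphism $\Lambda$ from $\prod_i\Gamma_i^\sigma$ to the abelian group $Q=\prod_{i<j}Q_{ij}^\sigma$. We have to show that $b=(b_{ij})$ lies in its image.

Let $p$ be an odd prime, and choose $g=(g_i)$ with $\varphi_ig_i\in\Iso^{\sigma_p}(X_i)$ for all $i$. By (L2) and (L3) in $\sigma_p$, for each $i<j$ there is $a\in\Gamma_i^{\sigma_p}$ such that $(g_ia,g_j)$ satisfies \eqref{eq:glue}. Hence $b\,\Lambda(g)^{-1}\in\prod_{i<j}Q_{ij}^{\sigma_p}$, and the class of $b$ in $Q/\operatorname{im}\Lambda$ has order prime to $p$. This holds for every odd prime, and $|Q|$ is odd, so the class is trivial. Thus some $g$ satisfies all the equations \eqref{eq:glue}, and the maps $\varphi_ig_i$ give a reconstruction. \qed

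\section{Proof of Main Theorem for arbitrary clouds}\label{sec:general}

\begin{Proposition}[The Initialization Lemma]\label{p.init}
Fix an integer $K\ge24$, and let $d$ be large. In any type system of order at least $d/4$, one can pin at most $2d/K+o(d)$ points and find a fine sum $R$ with the following property: if $R$ has a reconstruction, then $S$ and $T$ are isometric.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\delta=\delta_0/2$ and $K=\lceil8/\delta_0\rceil$. Proposition~\ref{p.init} leaves a system of order at least $(\frac12-\frac34\delta_0)d-o(d)$. By Proposition~\ref{p.rec} with $\varepsilon=\delta_0/8$, the fine sum $R$ has a reconstruction.
\end{proof}

The rest of this section proves Proposition~\ref{p.init}. Put $D=d^{0.8}$. Implied constants may depend on $K$, but never on $d$ or on the clouds.

\subsection{Blocks that cannot be split}

Let $F(\bp)$ be the space of $\bp$-definable vectors. Among all tuples $\bp$ of at most $3d/K$ points of $S$, and all orthogonal decompositions $\mathcal B$ of the ambient space into $\bp$-definable subspaces, minimize
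\[
K|\bp|-\dim F(\bp)+\Psi(\mathcal B),\qquad\text{where }\Psi(\mathcal B)=\sum_{B\in\mathcal B}\max(\dim B-D,0).
\]
Comparison with the empty tuple shows that $|\bp|\le2d/K$. Refining $\mathcal B$ does not increase $\Psi$, so we may assume that it consists of $\bp$-blocks. Pin $\bp$ and call the new system $\sigma_1$. Minimality gives, for all $\bz$ with $|\bz|\le d/K$:
\begin{itemize}
\item[(M)] In $\sigma_1$, pinning $\bz$ adds at most $K|\bz|$ dimensions of definable vectors, and refining $\mathcal B$ into $\bz$-definable subspaces decreases $\Psi$ by at most $K|\bz|$.
\end{itemize}

Call $B\in\mathcal B$ \emph{large} if $\dim B>2D$. A block is either a line of definable vectors or is orthogonal to all definable vectors. By (M), a point has nonzero components in at most $K$ blocks of $\mathcal B$ of the second kind. Points of $S$ of one type have nonzero components in the same blocks, and equal components in the blocks of the first kind. Consequently:
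\begin{itemize}
\item[(S)] The projections of the points of $S$ of one type to the sum of the non-large blocks span at most $2KD+1$ dimensions.
\end{itemize}

Call a tuple $\bz$ \emph{short} if $|\bz|=O(d^{0.75})$, so that $K|\bz|<D$. Split a large block $B$ into $\bz$-blocks. Exactly one part has dimension above $D$, since otherwise $\Psi$ would drop by at least $D$. Let $\hW_B(\bz)$ be the sum of the other parts, and let $\hW(\bz)$ be the sum of these spaces over all large $B$. By (M),
\[
\dim\hW(\bz)\le K|\bz|.
\]
Every $\bz$-definable subspace of $B$ of dimension less than $D$ lies in $\hW_B(\bz)$. Indeed, its projection to the big part is a proper $\bz$-definable subspace of a $\bz$-block.

For a tuple of vectors $e$ with a short name $\bz$, let $\hW_B(e)$ be the set of $v\in\hW_B(\bz)$ whose conjugates over $e$ span fewer than $D$ dimensions. For $e=\bz$ this agrees with the previous notation. Again $\hW(e)$ denotes the sum over all large $B$.

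\begin{Lemma}[The Closure Lemma]\label{l.closure}\leavevmode
\begin{enumerate}[(a)]
\item $\hW_B(e)$ contains every named $v\in B$ whose conjugates over $e$ span fewer than $D$ dimensions. It is a subspace, does not depend on $\bz$, and is definable from every name of $e$.
\item $\hW_B(e)$ contains $P_Bv$ for every entry $v$ of $e$. It depends only on the span of $e$, and is monotone in this span. If $(e,v)\equiv(e',v')$ within $S$ and $v\in\hW_B(e)$, then $v'\in\hW_B(e')$.
\item If all entries of $f$ lie in $\hW(e)$, then $\hW(e,f)=\hW(e)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By Lemma~\ref{l.name}(c), the span of the conjugates of $v$ over $e$ is $\bz$-definable. So its dimension is less than $D$ exactly when it lies in $\hW_B(\bz)$. The latter condition is preserved by linear combinations. Hence $\hW_B(e)$ is a subspace, and it is spanned by the conjugates over $e$ of any of its bases. Parts (a) and (b) now follow from Lemma~\ref{l.name}.

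For (c), let $\bw$ be a short name of $e$ together with a basis of $\hW(e)$. Let $v\in\hW_B(e,f)$, and let $v'$ be a conjugate of $v$ over $e$. Choose $f'$ with $(e,f',v')\equiv(e,f,v)$. By (b), the entries of $f'$ lie in $\hW(e)$, and $v'\in\hW_B(e,f')\subseteq\hW_B(\bw)$. Thus all such $v'$ lie in one space of dimension less than $D$, and $v\in\hW_B(e)$.
\end{proof}

\subsection{Atoms and units}

Call $u\in P_BS$ \emph{free over $e$} if $u\notin\hW_B(e)$. Such vectors exist because $P_BS$ spans $B$. Call two conjugates $u_1,u_2$ of $u$ over $e$ \emph{related} if $\hW_B(e,u_1)=\hW_B(e,u_2)$. These two spaces have equal dimension, so by Lemma~\ref{l.closure}(c) the condition is equivalent to $u_2\in\hW_B(e,u_1)$. In particular, related vectors that stay conjugate when $e$ is extended also stay related.

Let $\nu_B(e)$ be the minimum, over free $u$, of the number of classes of related conjugates of $u$. It cannot increase when $e$ is extended, or replaced by a short name. This is because the conjugates of a free vector span at least $D$ dimensions, so one of them remains free.

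\begin{Lemma}[The Packing Lemma]\label{l.pack}
For each large $B$ there is $\bz$ with $|\bz|\le\lceil\sqrt d\rceil$ and $\log\nu_B(\bz)=O(\sqrt d)$.
\end{Lemma}
\begin{proof}
We construct tuples $e_j$ of $j$ vectors of $P_BS$, and sets $Y_j$, each consisting of the conjugates over $e_j$ of a free vector. Start with the empty tuple and any free vector. The set $Y_j$ spans at least $D$ dimensions, so it contains unrelated pairs. Let $u,u_1$ be a closest one, at distance $r_j$. Put $e_{j+1}=(e_j,u)$. Then $u_1$ is free over $e_{j+1}$, and we let $Y_{j+1}\subseteq Y_j$ be the set of its conjugates over $e_{j+1}$. Note that $r_{j+1}\ge r_j$.

The set $Y_0$ lies on a sphere. If $Y_j$ lies on a sphere of radius $\rho_j$, then $Y_{j+1}$, being at distance $r_j$ from $u$, lies on a sphere whose radius $\rho_{j+1}>0$ satisfies $\rho_{j+1}^2=r_j^2(1-r_j^2/(4\rho_j^2))$. So $s_j=r_j^2/\rho_j^2$ satisfies $s_j<4$ and $s_{j+1}\ge4/(4-s_j)$. By induction, $s_j\ge2j/(j+1)$.

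Take $j=\lceil\sqrt d\rceil$, and choose one vector from each class of $Y_j$. After centering and scaling the sphere, we obtain $N\ge\nu_B(e_j)$ unit vectors of $\R^d$ with pairwise inner products at most $1-s_j/2\le d^{-1/2}$. We bound $N$ by the classical cap argument (compare \cite{Rankin}). For a unit vector $g$, those of our vectors $y$ with $\langle y,g\rangle>d^{-1/4}$ have projections to $g^\perp$ with pairwise negative inner products. So there are at most $d$ of them. For a uniformly random $g$, each $y$ has this property with probability at least
\[
\frac12\int_{d^{-1/4}}^{2d^{-1/4}}(1-t^2)^{(d-3)/2}\,dt=e^{-O(\sqrt d)}.
\]
Hence $N\le e^{O(\sqrt d)}$. Let $\bz$ consist of $j$ points that project to $e_j$.
\end{proof}

There are fewer than $d^{0.2}$ large blocks. Concatenating the tuples of Lemma~\ref{l.pack} shows that the minimum of
\[
2K|\bz|-\dim\hW(\bz)+(\log d)\sum_{B\text{ large}}\log_2\nu_B(\bz)\qquad(|\bz|\le d^{0.75})
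\]
is $O(d^{0.7}\log d)$. This expression is at least $K|\bz|$, so a minimizer $\bz_0$ has length $O(d^{0.7}\log d)$. By minimality and monotonicity, every tuple of points $\bw$ with $2K|\bw|<\log d$ satisfies
\begin{equation}\label{eq:second}
\dim\hW(\bz_0,\bw)-\dim\hW(\bz_0)\le2K|\bw|,\qquad\nu_B(\bz_0,\bw)>\tfrac12\,\nu_B(\bz_0)\ \text{ for all large }B.
\end{equation}

Pin $\bz_0$, and work from now on in the resulting system $\sigma_2$. For each large $B$ put
\[
V=B\ominus\hW_B(\bz_0),\qquad W_V(e)=\hW_B(\bz_0,e)\ominus\hW_B(\bz_0),\qquad W(e)=\bigoplus_VW_V(e).
\]
The spaces $V$ are blocks of dimension above $D$, which we call the \emph{main blocks}. Conjugacy over $e$ in $\sigma_2$ is conjugacy over $(\bz_0,e)$ in $\sigma_1$, so Lemma~\ref{l.closure} holds for $W_V$ as well. Let $E_0$ be the sum of $\hW(\bz_0)$ and the non-large blocks, and write $P_0=P_{E_0}$.

A tuple of vectors is \emph{bounded} if it has a name whose length is bounded independently of $d$. Each statement about bounded objects is meant for an arbitrary fixed bound and all large $d$. By \eqref{eq:second}, if $e$ has a bounded name $\bw$, then $\dim W(e)\le2K|\bw|$.

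\begin{Definition}
For each large $B$, fix a free vector $u$ attaining $\nu_B(\bz_0)$. The \defin{atoms} of the corresponding main block $V$ are the spaces $W_V(u_1)$, where $u_1$ ranges over the conjugates of $u$. Their number is $N_V=\nu_B(\bz_0)$.
\end{Definition}

The atoms of $V$ form one conjugacy class of subspaces. Their common dimension $h$ satisfies $1\le h\le2K$, so each has a basis with a name of length at most $2K+1$. They span the block $V$, so $N_Vh\ge\dim V$.

Take a name $\bw$ of a basis of an atom, and sum the projections onto its transports over all $\bw'\equiv\bw$ in $S$. This gives a definable operator. Whether two such tuples give the same atom depends only on their joint type, so by (T3) each atom occurs equally often. Therefore
\begin{equation}\label{eq:atoms}
\sum_{U\text{ atom of }V}P_U=\frac{N_Vh}{\dim V}\,P_V.
\end{equation}

\begin{Lemma}[The Atom Lemma]\label{l.atom}
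Let $V$ be a main block, and let $e$ be bounded.
\begin{enumerate}[(a)]
\item All atoms of $V$ not contained in $W(e)$ are conjugate over $e$.
\item Any bounded number of distinct atoms have a direct sum. So $W(e)$ contains at most $\dim W(e)$ atoms.
\item $N_V=O(\dim V)$.
\item $W_V(e)$ is the sum of the atoms it contains.
\end{enumerate}
\end{Lemma}
\begin{proof}
Write $n=\dim V$ and $N=N_V$.

(a) Let $\bw$ be a bounded name of $e$. Suppose an atom $W_V(u_1)$ is not contained in $W(\bw)$. By Lemma~\ref{l.closure}(c), $u_1$ is free over $(\bz_0,\bw)$ in $\sigma_1$. Its conjugates over this tuple fall into at least $\nu_B(\bz_0,\bw)>N/2$ classes, and vectors in different classes give different atoms. So more than half of all atoms are conjugate to this atom over $\bw$. It follows that all atoms outside $W(\bw)$ are conjugate over $\bw$, and hence over $e$. Finally, if an atom is not contained in $W(e)$, its conjugates over $e$ span at least $D$ dimensions, so one of them is outside $W(\bw)$.

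(b) Let $c$ be a basis of an atom $U$ of $V$. By Lemma~\ref{l.closure}, $W_V(c)=U$. So by (a), $\operatorname{tr}(P_UP_{U_1})$ has one value $\beta$ for all other atoms $U_1$ of $V$. By \eqref{eq:atoms}, $(N-1)\beta\le Nh^2/n$, so $\beta=O(1/n)$. Atoms of different main blocks are orthogonal. Hence orthonormal bases of boundedly many atoms together have Gram matrix $I+o(1)$.

(c) Let $w_0,\dots,w_h\in V$ be bounded. Some nontrivial linear combination $w$ of them is orthogonal to a given atom outside $W(w_0,\dots,w_h)$. By (a), it is orthogonal to all such atoms. So \eqref{eq:atoms} gives
\begin{equation}\label{eq:few}
\frac{Nh}n\,\|w\|^2=\sum_{U\subseteq W_V(w_0,\dots,w_h)}\|P_Uw\|^2,
\end{equation}
and by (b) the sum has boundedly many terms. Choosing linearly independent $w_i\in P_VS$, we get $Nh/n=O(1)$.

(d) Otherwise some unit vector $v\in W_V(e)$ is orthogonal to all atoms in $W_V(e)$. Since $W(e,v)=W(e)$, the other atoms of $V$ are conjugate over $v$. So \eqref{eq:atoms} gives $\|P_Uv\|^2\le2h/n$ for every atom $U$. The same bound holds for all conjugates of $v$. These conjugates, listed according to their names, satisfy \eqref{eq:tight}. We can therefore choose $w_0,\dots,w_h$ among them so that the projection of each to the span of the earlier ones has squared norm at most $h/n$. Their Gram matrix is $I+o(1)$. Scale the combination $w$ in \eqref{eq:few} so that its largest coefficient has absolute value one. The left side is then at least $1/2$, while the right side is $O(1/n)$. This is a contradiction.
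\end{proof}

For a bounded set $A$ of atoms, let $\cl(A)$ be the set of atoms in $W(c_A)$, where $c_A$ lists bases of the atoms of $A$. We say ``over $A$'' for ``over $c_A$''. By Lemma~\ref{l.closure}, $\cl$ is a closure operator, and $\cl(\varnothing)=\varnothing$. By Lemma~\ref{l.atom}(b), $|\cl(A)|\le K_1|A|$ with $K_1=2K(2K+1)$.

\begin{Lemma}\label{l.trivial}
We have $\cl(A)=\bigcup_{U\in A}\cl(\{U\})$, and the sets $\cl(\{U\})$ partition the atoms.
\end{Lemma}
\begin{proof}
We first prove the exchange property: if $U\in\cl(A\cup\{U_1\})\setminus\cl(A)$, then $U_1\in\cl(A\cup\{U\})$. Suppose not. By Lemma~\ref{l.atom}(a) over $A\cup\{U\}$, we have $U\in\cl(A\cup\{U_2\})$ for every atom $U_2\notin\cl(A\cup\{U\})$ in the block of $U_1$. By the same lemma over $A$, this statement also holds with $U$ replaced by any atom of its block outside $\cl(A)$. Take $K_1(|A|+1)+1$ such atoms, and one $U_2$ that works for all of them. Then $\cl(A\cup\{U_2\})$ is too large.

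So $\cl$ is the closure of a matroid on every bounded closed set. In particular, the sets $\cl(\{U\})$ form a partition.

Suppose an atom lies in $\cl(\{U_1,\dots,U_r\})$, where $r\ge2$, but in the closure of no proper subset. Then $U_1,\dots,U_r$ are independent. Let $j=K_1r+1$. Choose, one atom at a time, an independent set made of $r$ groups of $j$ atoms, with the $i$th group in the block of $U_i$. By repeated use of Lemmas~\ref{l.atom}(a) and~\ref{l.name}(b), each of the $j^r$ transversals is conjugate to $(U_1,\dots,U_r)$. So each transversal has an atom in its closure that is in the closure of no proper subset. These atoms are distinct, because $\cl(I)\cap\cl(J)=\cl(I\cap J)$ for subsets $I,J$ of an independent set. Thus $j^r\le K_1rj$, a contradiction.
\end{proof}

\begin{Definition}
A \defin{unit} is the sum of the atoms in a set $\cl(\{U\})$. Its \defin{sort} is the set of main blocks containing these atoms. A sort is \defin{populous} if it has at least $d^{0.9}$ units. In that case its units and main blocks are also called populous.
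\end{Definition}

A unit has at most one atom in each main block, by the proof of Lemma~\ref{l.atom}(b). Two units with atoms in a common block are conjugate. So the sorts partition the main blocks, and the sort containing $V$ has exactly $N_V$ units. For bounded $e$, Lemmas~\ref{l.closure}, \ref{l.atom} and~\ref{l.trivial} show that $W(e)$ is a direct sum of units, and that the units of one sort outside $W(e)$ are conjugate over $e$. Applying this to a single point, we find that every $x\in S$ can be written as
\begin{equation}\label{eq:point}
x=P_0x+\sum_ax_a,\qquad x_a\in a,
\end{equation}
with $a$ ranging over at most $2K$ distinct units.

\subsection{Populous units are interchangeable}

Call a bounded tuple $\rho$ \emph{admissible} if each entry lies in $P_0S$ or in a unit. It \emph{avoids} a unit $a$ if no nonzero entry lies in $a$.

\begin{Lemma}\label{l.generic}
If an admissible tuple $\rho$ avoids two populous units of the same sort, then they are conjugate over $\rho$.
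\end{Lemma}
\begin{proof}
Let $e$ list the entries of $\rho$ in $P_0S$, and let $c$ list bases of the units containing its other nonzero entries. Then $W(\rho)\subseteq W(e,c)$, and $W(c)$ is the sum of those units. So it suffices to show that every atom of a populous block $V$ that lies in $W(e,c)$ already lies in $W(c)$.

Suppose not. By Lemma~\ref{l.atom}(a) over $c$, every atom of $V$ lies in $W_V(e',c)$ for some conjugate $e'$ of $e$ over $c$. By (S) and $\dim\hW(\bz_0)<D$, the entries of all these $e'$ span only $O(D)$ dimensions. They belong to $P_0S$, so a single tuple $\by$ of $O(D)$ points names all the tuples $(e',c)$. By Lemma~\ref{l.closure}(a), $V$ is a sum of $\by$-definable subspaces of bounded dimension. Taking successive orthogonal complements makes this sum orthogonal.

In $\sigma_1$, the tuple $(\bz_0,\by)$ therefore splits the large block containing $V$ into parts of dimension less than $D$. This decreases $\Psi$ by at least $\dim V-D$, which is $\Omega(d^{0.9})$ by Lemma~\ref{l.atom}(c). But the tuple has length $O(d^{0.8})$, contradicting (M).
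\end{proof}

In each populous sort, fix a \emph{reference unit} $a_0$ with a basis $c_0$. By Lemma~\ref{l.generic}, we can choose bases $c_a$ of the other units $a$ of the sort so that all tuples $(c_0,c_a)$ are equivalent. This one choice works over every admissible tuple.

\begin{Lemma}[The Replacement Lemma]\label{l.replace}
Let $a,b\ne a_0$ be units of the sort of $a_0$. If $\rho$ is admissible and avoids $a$ and $b$, then $(\rho,c_a)\equiv(\rho,c_b)$.
\end{Lemma}
\begin{proof}
Suppose first that $\rho$ also avoids $a_0$. Choose $\rho_1$ with $(\rho,c_0,c_a)\equiv(\rho_1,c_0,c_b)$. Then $\rho_1$ is admissible and avoids $a_0$ and $b$. By Lemma~\ref{l.generic}, some basis $c$ of $b$ satisfies $(\rho,\rho_1,c)\equiv(\rho,\rho_1,c_0)$. Hence
\[
(\rho,c)\equiv(\rho,c_0)\equiv(\rho_1,c_0)\equiv(\rho_1,c).
\]
Changing the basis from $c$ to $c_b$ gives $(\rho,c_b)\equiv(\rho_1,c_b)\equiv(\rho,c_a)$.

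In general, take a unit $a_1\notin\{a_0,a,b\}$ of the same sort that $\rho$ avoids. It is conjugate to $a_0$ over $(c_a,c_b)$. So $\rho$ has a conjugate $\rho_2$ over $(c_a,c_b)$ that avoids $a_0$, $a$ and $b$. By the first case, $(\rho,c_a)\equiv(\rho_2,c_a)\equiv(\rho_2,c_b)\equiv(\rho,c_b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.init}]
Define the atoms and units of $T$ as the subspaces having a basis equivalent to a basis of an atom or unit of $S$. Every bounded tuple of $T$ is equivalent to one of $S$. So \eqref{eq:point} and Lemma~\ref{l.generic} hold in $T$, and hence so does Lemma~\ref{l.replace}. Corresponding sorts have equally many units, by (T3) and the count preceding \eqref{eq:atoms}.

In each populous sort of $S$, call the reference unit and $2K$ other units the \emph{core units}. Pin a name of all their chosen bases. This takes $O(d^{0.2})$ points, so the total number of pins is at most $2d/K+o(d)$. Transport of these bases gives core units of $T$, with bases. Choose bases for the remaining populous units of $T$ by the same rule as in $S$. Extend the correspondence of core units to a sort-preserving bijection $a\mapsto a'$ of all populous units. Below, $\equiv$ still refers to $\sigma_2$.

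Let $E_1$ be the sum of $E_0$ and the non-populous main blocks. Let $R$ be the sum of $E_1$ and the span of the core units. Then $R$ is a fine sum. Its summands are the non-large blocks and $\hW(\bz_0)$, of dimension at most $2D$; the non-populous main blocks, of dimension at most $2Kd^{0.9}$; and the span of the core units, of dimension $O(d^{0.2})$.

Let $\varphi_0$ be a reconstruction of $R$. We define $\varphi$ to be $\varphi_0$ on $E_1$, and to send the chosen basis of each populous unit $a$ to that of $a'$. Consider any two populous units. By Lemma~\ref{l.replace}, we can replace them one at a time by core units without changing the Gram matrix of their bases. The same replacements can be made in $T$, and the Gram matrices of core bases agree in $S$ and $T$. The populous units span $E_1^\perp$, and $\varphi_0(E_1)=E_1'$. So $\varphi$ is a well-defined linear isometry of the whole ambient space, and it extends $\varphi_0$.

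Let $x\in S$, written as in \eqref{eq:point}. Suppose it has a component in a populous unit $a$ outside the core. Choose a core unit $b\ne a_0$ of the same sort that does not occur in the sum, and replace $x_a$ by the vector with the same coordinates in $c_b$. Apply Lemma~\ref{l.replace} to the tuple of the other summands. By Lemma~\ref{l.name}(a), the new sum is again a point of $S$. After at most $2K$ replacements we reach a point $\tilde x\in S\cap R$, and $\varphi(\tilde x)=\varphi_0(\tilde x)\in T$.

By \eqref{eq:point} in $T$, the component of $\varphi(\tilde x)$ in $E_1'$ is the sum of an admissible tuple avoiding all populous units. So we can undo the corresponding replacements in $T$, staying in $T$ at each step. The result is $\varphi(x)$. Thus $\varphi(S)\subseteq T$, and $|S|=|T|$ by (T3).
\end{proof}

\section{Conclusion and open problems}\label{sec:open}

Together with the lower bound reported in \cite{DKRPB}, Theorem~\ref{main} gives
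\[
0<\liminf_{d\to\infty}\frac{k_d}d\le\limsup_{d\to\infty}\frac{k_d}d<\frac12.
\]
We do not know whether $k_d/d$ converges. The Initialization Lemma costs an arbitrarily small fraction of $d$, so any better constant for fine sums carries over to all clouds. In particular, to reach $\frac13$ it would be enough to treat the case where every point touches at most two blocks.

It would also be interesting to remove the classification of finite simple groups from the Product Lemma, and to decide whether an order below $d/2$ can be complete after a constant number of iterations. Our methods say nothing about the question of \cite{DKRPB} whether $2$-WL is complete in $\R^4$ and $\R^5$.

\end{document}
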